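# Optimal Utility Bounds for Model-Protected Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-protected multi-task learning (MP-MTL), $m$ tasks train $d$-dimensional models together, and no coalition of tasks may learn much about another task. Liang et al. studied this problem for the trace-norm and group-$\ell_1$ penalties. For the trace norm, their best error bounds are $\tilde O((d/(\epsilon\sqrt m))^{4/9})$ for convex losses and $\tilde O(d/(\epsilon\sqrt m))$ for strongly convex losses. For Lipschitz losses at the same regularization level, we reduce these to $\tilde O(1/(\epsilon m)+d/(\epsilon m)^2)$ and $\tilde O(d/(\epsilon m)^2)$, without smoothness or eigengap assumptions. We also prove lower bounds for all jointly private algorithms. Under concentrated differential privacy, our bounds determine the minimax error up to an absolute constant, simultaneously in the dimension, the number of tasks, the regularization level and the strong convexity. We give corresponding results for the group-$\ell_1$ penalty and for approximate and pure privacy.

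## 1 Introduction

Multi-task learning (MTL) trains related models jointly so that each benefits from the structure they share. The same sharing can expose one task to the others. When each task is a patient or a hospital, the object to protect is a whole task, including its dataset and its model.

Liang et al. [1] formulated this as the MP-MTL problem. Their curator repeatedly perturbs the covariance matrix of the models and uses it to approximate a proximal step. Their main utility theorems (Theorems 2–5 of [1]) bound the accumulated approximation error. The low-rank theorems need separated singular values at every iterate, and they are informative only for $m\gg d^2/\epsilon^2$. No lower bound is given.

We use a different shared statistic, the covariance matrix of the tasks' *dual* vectors. The curator accumulates noisy copies of it and thresholds the spectrum. The key observation is that only a few eigenvalues can lie near or above the threshold. Noise in their eigenspace has a first-order cost, whereas noise in all other directions has only a second-order cost. The dimension therefore disappears from the leading term.

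Our contributions are as follows.

- We give one algorithm for both penalties, with a utility bound that interpolates between convex and strongly convex losses. At the regularization level of [1], the low-rank estimator needs about $\sqrt d/\epsilon$ tasks.
- We prove matching lower bounds. They hold for least-squares losses and for a curator that sees all the data.
- We improve the $\delta=0$ rates of [1]. At the same regularization level, three of the four new rates are optimal up to logarithmic factors.

Section 2 discusses related works, and Section 3 defines the problem. Section 4 presents the algorithm and the results, and Section 5 concludes. All proofs are in the supplemental materials.

## 2 Related Works

### 2.1 Privacy-preserving MTL Approaches

The closest work is [1], and we know of no later improvement of its bounds for these two objectives. Jain, Thakkar and Thakurta [2] perturb the covariance of the gradients within a Frank–Wolfe method for matrix completion. Their empirical error decays as $m^{-2/5}$ in their running example. Jain et al. [3] and Snedeker et al. [4] bound the population risk of learning a shared representation, with fast rates under a planted regression model and a task-diversity condition. Hu et al. [5] treat mean-regularized MTL. These works concern other objectives and do not give worst-case rates for the penalized problems considered here.

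### 2.2 Related Works of Differential Privacy and Optimization

The privacy requirement of [1] is joint differential privacy [6]. Our protocol follows the pattern of Hsu et al. [7], in which agents respond to noisy public prices. Their general error bound is linear in the number of coupling constraints.

The variational form of the penalties is from Argyriou et al. [8]. Online convex optimization over the resulting feature matrix has been used in non-private meta-learning [9], [10], and our update is an instance of regularized dual averaging [11]. Our lower bounds use fingerprinting [12], [13] and the replication of records [14]. The new ingredients are the one-step bound in Lemma 3 and the dual certificate in Lemma 6.

### 2.3 Methods that Privately Release the Covariance Matrix

We use Gaussian noise, as in [15], where a $\sqrt d/\epsilon$ threshold arises for principal component analysis. Liang et al. use the Wishart mechanism [16], which is now known not to be $(\epsilon,0)$-private because its support depends on the input. For example, when $d=1$, changing one model from $0$ to the clipping bound makes an event of probability $1-e^{-\epsilon}$ impossible. We therefore rely on no result of [1], and we compare with its utility bounds as stated.

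## 3 Preliminaries and the Problem

We write $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Task $i$ holds a loss $\ell_i$ on the ball of radius $K$ in $\mathbb R^d$. Let $\mathcal W$ be the set of matrices $W=[w_1,\dots,w_m]$ with all columns in that ball. Define
$$
F(W)=\frac1m\Big(\sum_{i=1}^m\ell_i(w_i)+\lambda g(W)\Big),\qquad
\mathcal E=F(\widehat W)-F(W_*),
$$
where $W_*$ minimizes $F$ over $\mathcal W$ and $\widehat W\in\mathcal W$ is the output. In the **low-rank** (LR) problem, $g=\|\cdot\|_*$. In the **group-sparse** (GS) problem, $g=\|\cdot\|_{2,1}$, the sum of the row norms.

The bounds of [1] are written for the loss alone, but the proximal-gradient results from which they are derived control the penalized objective. That is the relevant quantity, since independent training already minimizes the loss.

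**Assumption 1.** Each $\ell_i$ is $G$-Lipschitz and $\mu$-strongly convex on the ball, where $\mu\ge0$.

This replaces the $L$-smoothness assumption of [1]. A nonnegative $L$-smooth loss on $\mathbb R^d$ with $\ell_i(0)=O(LK^2)$ has $G=O(LK)$.

From now on we take $G=K=1$, so that $\mu\le1$. For general values, replace $\lambda$ by $\lambda/G$ and $\mu$ by $\mu K/G$, and multiply the error by $GK$. Put
$$
b=\lambda^2,\qquad r=m/b .
$$
The number $r$ acts as an effective rank. The choice $\lambda\asymp LK\sqrt m$ of [1], with $G\asymp LK$, corresponds to $r\asymp1$. If $r\le1$, then $W=0$ is optimal, because $\sum_i\|w_i\|\le\sqrt m\|W\|_F\le\lambda g(W)$. We therefore assume $r>1$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-MP-MTL* if, for every $i$, everything received by the tasks other than $i$ is $(\epsilon,\delta)$-differentially private with respect to replacing task $i$. It is *$\rho$-concentrated MP-MTL* if the same view satisfies $\rho$-zCDP [17]. That is, its Rényi divergence of every order $a>1$ between neighboring inputs is at most $a\rho$.

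## 4 Methodology

### 4.1 The General Framework

The framework has a noise parameter $\tau>0$ and depends on the penalty through the following objects.

| | Matrix space $\mathbb S$ | $D$ | $\tau_*$ |
|---|---|---|---|
| LR | symmetric $d\times d$ matrices | $d$ | $\tau\sqrt r$ |
| GS | diagonal $d\times d$ matrices | $\log(ed)$ | $\tau$ |

Let $\pi$ be the orthogonal projection onto $\mathbb S$ for the Frobenius inner product. Set
$$
T=\Big\lceil \frac{m^2}{\tau^2}\Big\rceil,\quad \sigma^2=32T\tau^2,\quad
\alpha_t=\frac{t(t+1)}2,\quad
\beta=\frac{T^2\tau_*^2}{\tau_*+\mu b},\quad
\gamma=\frac{2^{19}\sigma^4D^2}{b^3},
$$
$$
\mathcal P=\{P\in\mathbb S:P\succeq0,\ \mu P\prec I,\ \operatorname{tr}P\le r\},\qquad
\psi_t(p)=\frac{\alpha_tbp}{1-\mu p}+\frac\beta2p^2+\gamma p .
$$
Let $f_i(w)=\ell_i(w)-\frac\mu2\|w\|^2$. The following lemma describes the decoupled learning step.

**Lemma 1.** Given $P\succeq0$, let $u$ minimize $f_i(P^{1/2}u)+\frac12\|u\|^2$ subject to $\|P^{1/2}u\|\le1$, and put $w_i=P^{1/2}u$. The optimality conditions yield a vector $z_i$ such that
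$$
w_i=Pz_i,\qquad \|z_i\|\le2,\qquad f_i(w_i)\le f_i(w)+\langle z_i,w-w_i\rangle\ \text{ whenever }\|w\|\le1 .
$$

**Algorithm 1.** Set $Y_0=0$. For $t=1,\dots,T$:

1. The curator broadcasts $P_t=\arg\max_{P\in\mathcal P}\{\langle Y_{t-1},P\rangle-\operatorname{tr}\psi_t(P)\}$.
2. Each task computes $(w_i^{(t)},z_i^{(t)})$ from Lemma 1 with $P=P_t$ and sends $z_i^{(t)}$. The curator clips it to norm at most $2$.
3. The curator forms $S_t=\pi\big(\sum_i z_i^{(t)}z_i^{(t)\top}\big)$ and sets $Y_t=Y_{t-1}+t(S_t+\sigma\Xi_t)$, where $\Xi_t$ is a fresh standard Gaussian on $\mathbb S$.

Task $i$ outputs $\hat w_i=\alpha_T^{-1}\sum_t t\,w_i^{(t)}$.

We assume that the convex subproblems are solved exactly.

### 4.2 Instantiations of the Framework

Let $\gamma_t=\psi_t'(0)=\alpha_tb+\gamma$. For LR, write $Y_{t-1}=\sum_jy_ju_ju_j^\top$. Then $P_t=\sum_jp_ju_ju_j^\top$, where
$$
p_j=0\ \text{ if }y_j\le\gamma_t+\nu,\qquad \psi_t'(p_j)=y_j-\nu\ \text{ otherwise}, \tag{1}
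$$
and $\nu\ge0$ is the least number for which $\sum_jp_j\le r$. For GS, the same rule is applied to the diagonal entries. The proof of Lemma 3 verifies this formula.

### 4.3 Privacy Guarantees

**Theorem 1.** Algorithm 1 is $\frac1{2\tau^2}$-concentrated MP-MTL, even if the replaced task sends arbitrary vectors in every round. For $\epsilon\le1$, $0<\delta\le1/e$ and $\tau\ge2\sqrt{\log(1/\delta)}/\epsilon$, it is $(\epsilon,\delta)$-MP-MTL.

### 4.4 Utility Analyses

Let $\xi=\tau/b=r\tau/m$, and define
$$
R_{\rm LR}=\min\Big\{1,\ \frac{r\xi^2}{\sqrt r\,\xi+\mu}+d\xi^2\Big\},\qquad
R_{\rm GS}=\min\Big\{1,\ \frac{\xi^2}{\xi+\mu}+\xi^4\log^2(ed)\Big\}.
$$
When the relevant minimum equals $1$, the tasks skip Algorithm 1 and output $0$.

**Theorem 2 (Upper bounds).** Under Assumption 1, the low-rank estimator has $\mathbb E\mathcal E\lesssim R_{\rm LR}$, and the group-sparse estimator has $\mathbb E\mathcal E\lesssim R_{\rm GS}$.

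For $\mu>0$ this also controls the models, since $\frac1m\|\widehat W-W_*\|_F^2\le2\mathcal E/\mu$.

### 4.5 Lower Bounds

**Theorem 3 (Lower bounds).** There is an absolute constant $c>0$ for which the following holds. Let $64\le r\le\min\{d,m\}$, $0\le\mu\le1/4$ and $0<\epsilon\le1$. Consider an algorithm that is either

- $(\epsilon,\delta)$-MP-MTL with $0\le\delta\le c/m^2$, in which case put $\Lambda_q=\min\{q,\log(1/\delta)\}$; or
- $\frac{\epsilon^2}2$-concentrated MP-MTL, in which case put $\Lambda_q=1$.

Let $\xi_q=r\sqrt{\Lambda_q}/(\epsilon m)$. Then there are $1$-smooth quadratic losses satisfying Assumption 1 on which
$$
\mathbb E\mathcal E\gtrsim\min\Big\{1,\frac{r\xi_r^2}{\sqrt r\,\xi_r+\mu}+d\xi_d^2\Big\}\ \ \text{(LR)},\qquad
\mathbb E\mathcal E\gtrsim\min\Big\{1,\frac{\xi_1^2}{\xi_1+\mu}\Big\}\ \ \text{(GS)}.
$$

**Corollary 1 (Minimax error).** Assume the parameter ranges of Theorem 3.

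1. Under concentrated privacy, take $\tau=1/\epsilon$. The minimax error is $\asymp R_{\rm LR}$ for LR. It is $\asymp R_{\rm GS}$ for GS whenever $\xi\log(ed)\le1$.
2. Under $(\epsilon,\delta)$-privacy with $\delta>0$, take $\tau=2\sqrt{\log(1/\delta)}/\epsilon$. The same statements hold within a factor $O(\log(1/\delta))$. For LR they hold within a constant factor if $r\ge\log(1/\delta)$, or if $\mu\asymp1$ and $d\ge\log(1/\delta)$.

### 4.6 Pure Privacy and Summary of Rates

For $\delta=0$, a curator with access to the losses simulates Algorithm 1 and broadcasts one rounded matrix.

**Theorem 4.** Let $\epsilon\le1$, $r\le m$ and $J=\log(emd)$. There are $(\epsilon,0)$-MP-MTL algorithms with $\mathbb E\mathcal E\lesssim J^2R_{\rm LR}$, evaluated at $\tau=\sqrt{rdJ}/\epsilon$, and with $\mathbb E\mathcal E\lesssim J^2R_{\rm GS}$, evaluated at $\tau=\sqrt{rJ}/\epsilon$.

Table 1 compares our results with the best rates in Table 2 of [1]. The GS rates of [1] are stated for the larger value $\lambda\asymp LKd\sqrt m$. Our upper bounds only decrease as $\lambda$ grows.

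**Table 1.** Rates for constant $r\ge64$. Logarithmic factors and truncation at $1$ are omitted, and "strong" means $\mu\asymp1$.

| Privacy | Problem | Liang et al. [1] | Our upper bound | Our lower bound |
|---|---|---|---|---|
| $\delta>0$ | LR, convex | $(\frac d{\epsilon\sqrt m})^{4/9}$ | $\frac1{\epsilon m}+\frac d{(\epsilon m)^2}$ | matches |
| | LR, strong | $\frac d{\epsilon\sqrt m}$ | $\frac d{(\epsilon m)^2}$ | matches |
| | GS, convex | $(\frac1{\epsilon m})^{4/9}$ | $\frac1{\epsilon m}$ | matches |
| | GS, strong | $\frac1{\epsilon m}$ | $\frac1{(\epsilon m)^2}$ | matches |
| $\delta=0$ | LR, convex | $(\frac d{\epsilon\sqrt m})^{2/5}$ | $\frac{\sqrt d}{\epsilon m}+\frac{d^2}{(\epsilon m)^2}$ | $\frac1{\epsilon m}+\frac{d^2}{(\epsilon m)^2}$ |
| | LR, strong | $\frac d{\epsilon\sqrt m}$ | $\frac{d^2}{(\epsilon m)^2}$ | matches |
| | GS, convex | $(\frac1{\epsilon m})^{2/5}$ | $\frac1{\epsilon m}$ | matches |
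| | GS, strong | $\frac1{\epsilon m}$ | $\frac1{(\epsilon m)^2}$ | matches |

## 5 Conclusions

We have determined the cost of model protection for low-rank and group-sparse MTL with Lipschitz losses, in the ranges of Corollary 1. The dimension enters only at second order.

The results have some limitations. They bound the expected error, and the algorithm uses more rounds than that of [1]. The lower bounds do not cover $r<64$ or $r>\min\{d,m\}$. Under pure privacy, the dependence on $r$ and a factor $\sqrt d$ in the convex low-rank case remain open.

---

# Supplemental Materials

## Appendix A: Standard Properties

**Property 1** ([17]). Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy.

**Property 2** (Group privacy). For inputs that differ in $h$ entries, $(\epsilon,\delta)$-privacy gives $(h\epsilon,he^{h\epsilon}\delta)$-privacy, and $\rho$-zCDP gives $h^2\rho$-zCDP. For neighboring inputs, the total variation distance is at most $\epsilon/2+\delta$ under $(\epsilon,\delta)$-privacy and at most $\epsilon/2$ under $\frac{\epsilon^2}2$-zCDP.

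**Property 3** (Gaussian norms). A standard Gaussian $\Xi$ on $\mathbb S$ has $\mathbb E\|\Xi\|\le2\sqrt D$. By Gaussian concentration, $\Pr(\|\Xi\|>4\sqrt D)\le e^{-2D}\le d^{-2}$ and $\mathbb E\|\Xi\|^4\lesssim D^2$.

**Property 4** (Factorization). For every $a>0$, $2a\|UV\|_*\le a^2\|U\|_F^2+\|V\|_F^2$. If $U$ is diagonal, the same inequality holds for $\|UV\|_{2,1}$.

## Appendix B: Lemmas for Utility Analysis

Write $\Omega(P)=b\operatorname{tr}\big(P(I-\mu P)^{-1}\big)$ and $U_P=\big(P(I-\mu P)^{-1}\big)^{1/2}$. Define
$$
H(U)=\min_{V:\,UV\in\mathcal W}\Big\{\sum_i\ell_i(Uv_i)+\tfrac12\|V\|_F^2+\tfrac b2\|U\|_F^2\Big\}.
$$

**Lemma 2.** There is $P_*\in\mathcal P$ with $\|P_*\|_F^2\le r$ and the following property. Let $P\in\mathcal P$, let $W,Z$ have the columns given by Lemma 1, and let $S=\pi(ZZ^\top)$. Then
$$
\max\{mF(W),H(U_P)\}-mF(W_*)\le\tfrac12\big(\langle S,P_*-P\rangle+\Omega(P)-\Omega(P_*)\big).
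$$

*Proof.* Let $C=\pi(W_*W_*^\top)^{1/2}$, so that $\operatorname{tr}C=g(W_*)$ and $\|C\|_F^2=\|W_*\|_F^2\le m$. Put $P_*=C(\lambda I+\mu C)^{-1}$. Since $F(W_*)\le F(0)$, we have $\lambda g(W_*)\le m$. Hence $\operatorname{tr}P_*\le r$ and $\|P_*\|_F^2\le r$. Also $\mu P_*\prec I$ and $\Omega(P_*)=\lambda g(W_*)$.

The columns of $W_*$ lie in the range of $P_*$, so
$$
2\langle Z,W_*\rangle\le\langle P_*,S\rangle+\operatorname{tr}(W_*^\top P_*^+W_*)
=\langle P_*,S\rangle+\lambda g(W_*)+\mu\|W_*\|_F^2. \tag{2}
$$
Next, $W=PZ=U_PV$ with $V=(P-\mu P^2)^{1/2}Z$. By Property 4 and the definition of $H$, both $mF(W)$ and $H(U_P)$ are at most
$$
\sum_i\ell_i(w_i)+\tfrac12\|V\|_F^2+\tfrac b2\|U_P\|_F^2=\sum_if_i(w_i)+\tfrac12\langle P,S\rangle+\tfrac12\Omega(P).
$$
Lemma 1 gives $\sum_if_i(w_i)\le\sum_if_i(w_{*,i})+\langle Z,W_*\rangle-\langle P,S\rangle$. Substituting this and (2) proves the claim. ∎

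Let $\varphi_t(Y)=\max_{P\in\mathcal P}\{\langle Y,P\rangle-\operatorname{tr}\psi_t(P)\}$ and $\beta_t=\beta+2\mu b\alpha_t$.

**Lemma 3 (One step).** Let $t\ge1$ and $Y,E\in\mathbb S$. Let $P_Y$ attain $\varphi_t(Y)$, and let $\Pi$ be the spectral projector of $Y$ for the eigenvalues above $\gamma_t/2$. Then
$$
\varphi_t(Y+E)-\varphi_t(Y)-\langle E,P_Y\rangle\le\frac{\|\Pi E\Pi\|_F^2}{2\beta_t}+
\begin{cases}5r\|E\|^2/\gamma_t&\text{(LR)},\\ 8r\|E\|^4/\gamma_t^3&\text{(GS)}.\end{cases}
$$

*Proof.* Since $\psi_t''\ge\beta_t$, the function $\chi(P)=\operatorname{tr}\psi_t(P)-\langle Y,P\rangle$ is $\beta_t$-strongly convex in the Frobenius norm. The derivative $\psi_t'$ increases continuously from $\gamma_t$ to $\infty$, so (1) defines a matrix $P_Y\in\mathcal P$. With $Q=((\gamma_t+\nu)I-Y)_+$, it satisfies
$$
\nabla\chi(P_Y)=Q-\nu I,\qquad QP_Y=0,\qquad \nu(\operatorname{tr}P_Y-r)=0 .
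$$
Thus $\langle\nabla\chi(P_Y),P-P_Y\rangle\ge\langle Q,P\rangle\ge0$ for all $P\in\mathcal P$. This shows that $P_Y$ is the maximizer.

Write matrices in blocks, with index $1$ for the range of $\Pi$ and index $2$ for its complement. The matrix $P_Y$ is supported on block $11$, and $Q\succeq\frac{\gamma_t}2(I-\Pi)$. For $P\in\mathcal P$ and $x=\operatorname{tr}P_{22}\in[0,r]$, we obtain
$$
\chi(P)-\chi(P_Y)\ge\tfrac{\beta_t}2\|P_{11}-P_Y\|_F^2+\tfrac{\gamma_t}2x .
$$

The left side of the lemma equals $\sup_{P\in\mathcal P}\{\langle E,P-P_Y\rangle-\chi(P)+\chi(P_Y)\}$. Block $11$ contributes at most $\|E_{11}\|_F^2/(2\beta_t)$.

For LR, positivity of $P$ gives $\|P_{12}\|_*\le(\operatorname{tr}P_{11}\operatorname{tr}P_{22})^{1/2}\le\sqrt{rx}$. The other blocks therefore contribute at most
$$
2\|E\|\sqrt{rx}+\|E\|x-\frac{\gamma_t}2x\le\frac{4r\|E\|^2}{\gamma_t}+r\Big(\|E\|-\frac{\gamma_t}4\Big)_+\le\frac{5r\|E\|^2}{\gamma_t}.
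$$
For GS, $P_{12}=0$, and they contribute at most $r(\|E\|-\gamma_t/2)_+\le8r\|E\|^4/\gamma_t^3$. ∎

**Lemma 4 (Few active directions).** Let $\Pi_t$ be the projector of Lemma 3 for $Y=Y_{t-1}$. Then $\Pr(\operatorname{rank}\Pi_t>16r)\le e^{-2D}$.

*Proof.* Write $Y_{t-1}=M+N$, where $M=\sum_{s<t}sS_s$ and $N=\sigma\sum_{s<t}s\,\Xi_s$. We have $M\succeq0$ and $\operatorname{tr}M\le4m\alpha_t$. Since $\gamma_t\ge b\alpha_t$, at most $16r$ eigenvalues of $M$ exceed $\gamma_t/4$.

The matrix $N$ is a standard Gaussian multiplied by at most $\sigma t^{3/2}$. Moreover,
$$
\gamma_t\ge bt^2/2+\gamma\ge(bt^2/2)^{3/4}\gamma^{1/4}=16\sigma t^{3/2}\sqrt D .
$$
By Property 3, $\|N\|\le\gamma_t/4$ except with probability $e^{-2D}$. Weyl's inequality completes the proof. ∎

## Appendix C: Lemmas for the Lower Bounds

Fix an algorithm and parameters as in Theorem 3, and note that $b\ge1$. Put
$$
B=16b,\qquad k=\lfloor r/64\rfloor,\qquad n=\lceil B\rceil .
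$$
For $\theta\in(0,1]$ with $\theta\ge4\mu$, we use the losses
$$
\ell_i(w)=\tfrac14\big(-\langle a_i,w\rangle+\tfrac\theta2\|w-w_i^0\|^2\big),\qquad\|a_i\|\le2,\quad\|w_i^0\|\le1 .
$$
They are $1$-smooth and satisfy Assumption 1. With $A=[a_1,\dots,a_m]$,
$$
\Psi(W):=4mF(W)=-\langle A,W\rangle+\tfrac\theta2\|W-W^0\|_F^2+\sqrt B\,g(W).
$$

Each construction specifies at most $k(2n+s)\le42kb\le m$ tasks, where $s\le B/2$. All remaining tasks have $a_i=0$. Some tasks, called *probes*, have fixed losses. By Definition 1, the joint output of the probes is differentially private in every other task.

**Lemma 5.** Let $s$ be an integer with $1\le s\le\min\{1/\epsilon,\theta B/2\}$. For either penalty, some instance has $\mathbb E[\Psi(\widehat W)-\Psi(W_*)]\gtrsim ks^2/(\theta B)$.

*Proof.* Take $W^0=0$ and independent uniform bits $\omega_1,\dots,\omega_k$. For each $j\le k$, use $n$ probes with $a_i=\sqrt{B/n}\,e_j$ and $s$ tasks with $a_i=\omega_je_j$.

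The rows of $A$ are orthogonal. For both penalties, soft thresholding shows that row $j$ of the unconstrained minimizer is row $j$ of $A$ multiplied by
$$
\theta^{-1}\big(1-(1+s\omega_j/B)^{-1/2}\big).
$$
This factor is $0$ if $\omega_j=0$, and it lies in $[s/(4\theta B),s/(2\theta B)]$ if $\omega_j=1$. The minimizer is therefore feasible. The two possible values of its row $j$, restricted to the probes, are at distance at least $s/(4\theta\sqrt B)$.

By Property 2, flipping $\omega_j$ changes the law of the probes' outputs by at most $s(\epsilon/2+\delta)\le3/4$ in total variation. So, with probability at least $1/8$, row $j$ of $\widehat W$ has error at least $s/(8\theta\sqrt B)$. Now sum over $j$ and use $\Psi(\widehat W)-\Psi(W_*)\ge\frac\theta2\|\widehat W-W_*\|_F^2$. ∎

**Lemma 6.** There are absolute constants $\eta\in(0,1/2]$ and $q_0$ for which the following holds for LR. Let $\max\{k,q_0\}\le q\le d-k$, and suppose that $q=k$ or $\theta=1$. Let $h,N$ be positive integers with
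$$
h\le\lceil\eta\Lambda_q/\epsilon\rceil,\qquad N\le\big\lceil\eta\sqrt{q/\Lambda_q}\,\big\rceil,\qquad s:=Nh\le\theta B/2 .
$$
Then some instance has $\mathbb E[\Psi(\widehat W)-\Psi(W_*)]\gtrsim ks^2/(\theta B)$.

*Proof.* Independently for each $j\le k$, draw $p_j$ uniformly from $[-q^{-1/2},q^{-1/2}]^q$. Given $p_j$, draw $x_{j1},\dots,x_{jN}\in\{\pm q^{-1/2}\}^q$ independently, with independent coordinates and mean $p_j$.

Put $\kappa=1/16$ and $B'=B-s\ge B/2$. We write vectors as (top, bottom) in $\mathbb R^k\times\mathbb R^q$, padded with zeros to dimension $d$. The instance consists of:

- $h$ tasks with $a=(e_j,\kappa x_{ji})$, for each $j\le k$ and $i\le N$;
- $n$ probes with $a=(\sqrt{B'/n}\,e_j,0)$, for each $j\le k$;
- if $\theta<1$, $n$ tasks with $a=(0,\sqrt{(1-\theta)B/n}\,e_l)$, for each $l\le q=k$.

Let $P^0=\frac14\operatorname{diag}(I_k,0)$ and $W^0=P^0A$. The matrix $W^0$ is deterministic, and its bottom block is zero.

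Let $X\in\mathbb R^{q\times ks}$ list the $x_{ji}$ with multiplicity $h$. Let $\bar X$ have columns $\bar x_j=N^{-1}\sum_ix_{ji}$. Then
$$
AA^\top=\begin{pmatrix}BI&\kappa s\bar X^\top\\ \kappa s\bar X&(1-\theta)BI+\kappa^2XX^\top\end{pmatrix}.
$$

*Step 1: a norm bound.* Each $x_{ji}$ is marginally uniform on the cube. Hence $\mathbb E\exp(q\langle u,x_{ji}\rangle^2/4)\le\sqrt2$ for every unit vector $u$. Jensen's inequality within each group $j$, together with independence between groups, gives
$$
\mathbb E\exp\big(q\|X^\top u\|^2/(4s)\big)\le2^{k/2}.
$$
Take a union bound over a $\frac12$-net of the sphere of size at most $5^q$. The event $\mathcal G=\{\kappa^2\|X\|^2\le s\}$ then satisfies
$$
\Pr(\mathcal G^c)\le5^q2^{k/2}e^{-16q}\le8e^{-16}.
$$
On $\mathcal G$ we also have $\kappa\|\bar X\|\le\kappa\|X\|/\sqrt s\le1$ and $\|AA^\top\|\le2B$. Steps 2 and 3 assume $\mathcal G$.

*Step 2: the optimum is negative.* Put
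$$
\Theta=\frac{\kappa s}{4\theta B}\bar X,\qquad P=\frac14\begin{pmatrix}I&\Theta^\top\\ \Theta&\Theta\Theta^\top\end{pmatrix}\succeq0 .
$$
Then $\|\Theta\|\le1$ and $\|P\|\le1/2$, so $PA\in\mathcal W$. Direct computation gives
$$
\langle P,AA^\top-BI\rangle\ge\tfrac74\theta B\|\Theta\|_F^2,\qquad\|P-P^0\|_F^2\le\tfrac3{16}\|\Theta\|_F^2 .
$$
Apply Property 4 to $PA=P^{1/2}(P^{1/2}A)$. This yields
$$
\Psi(W_*)\le-\tfrac12\langle P,AA^\top-BI\rangle+\tfrac\theta2\|(P-P^0)A\|_F^2
\le-\tfrac12\theta B\|\Theta\|_F^2\le-\frac{\kappa^2s^2}{64\,\theta B'}\|\bar X\|_F^2. \tag{3}
$$

*Step 3: a certificate that involves only the probes.* Obtain $Z$ from $A$ by changing the bottom part of each probe in group $j$ to $-\kappa s\bar x_j/\sqrt{nB'}$. This cancels the off-diagonal block:
$$
ZZ^\top=\operatorname{diag}\Big(BI,\ (1-\theta)BI+\kappa^2XX^\top+\frac{\kappa^2s^2}{B'}\bar X\bar X^\top\Big)\preceq BI .
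$$
The inequality holds because each of the last two terms has norm at most $s\le\theta B/2$. Therefore $\sqrt B\|\widehat W\|_*\ge\langle Z,\widehat W\rangle$, and
$$
\Psi(\widehat W)\ge\langle Z-A,\widehat W\rangle+\tfrac\theta2\|\widehat W-W^0\|_F^2 .
$$

Let $u_j$ be the average of the bottom parts of the outputs of the probes in group $j$, multiplied by $\theta\sqrt{nB'}/(\kappa s)$. Let $v_j$ be the projection of $u_j$ onto the unit ball. Keeping only these bottom parts in the quadratic term and applying Jensen's inequality, we get
$$
\Psi(\widehat W)\ge\frac{\kappa^2s^2}{\theta B'}\sum_j\Big(\tfrac12\|u_j\|^2-\langle\bar x_j,u_j\rangle\Big)
\ge-\frac{\kappa^2s^2}{\theta B'}\sum_j\langle\bar x_j,v_j\rangle. \tag{4}
$$
The last step uses $\|u_j-\bar x_j\|\ge\|v_j-\bar x_j\|$, which holds because $\|\bar x_j\|\le1$.

*Step 4: fingerprinting.* Let $y_1,\dots,y_N$ be independent signs with mean $p$, and let $f$ be a bounded function of them. Then
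$$
\mathbb E_p\Big[f\sum_i(y_i-p)\Big]=(1-p^2)\frac{d}{dp}\mathbb E_pf .
$$
For $p$ uniform on $[-1,1]$, integration by parts gives $\mathbb E[f\sum_i(y_i-p)]=2\mathbb E[pf]$. Applying this to each coordinate, we find
$$
\mathbb E\langle\bar x_j,v_j\rangle=\Big(\frac12+\frac1N\Big)\sum_{i=1}^N\mathbb E\zeta_i,\qquad\zeta_i=\langle v_j,x_{ji}-p_j\rangle\le2 .
$$

Replace all $h$ copies of $x_{ji}$ by one fresh sample with mean $p_j$, and let $v_j'$ be the resulting value of $v_j$. By Hoeffding's inequality,
$$
\Pr(\langle v_j',x_{ji}-p_j\rangle>t)\le e^{-qt^2/2}\qquad(t\ge0).
$$
We have $h\epsilon\le\eta\Lambda_q+1$. Under concentrated privacy, the order-2 Rényi divergence between $v_j$ and $v_j'$, given the data, is at most $4$. By Cauchy–Schwarz, an event of probability $y$ for $v_j'$ then has probability at most $e^2\sqrt y$ for $v_j$. Under $(\epsilon,\delta)$-privacy we use Property 2 directly. In both cases,
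$$
\Pr(\zeta_i>t)\le\exp(\eta\Lambda_q+2-qt^2/4)+eh\sqrt\delta ,
$$
where $\delta=0$ in the concentrated case. Truncate the exponential at $1$ and integrate over $t\in[0,2]$. This gives
$$
\mathbb E\zeta_i\le\frac{2\sqrt{\eta\Lambda_q}+5}{\sqrt q}+6h\sqrt\delta .
$$
Since $N\le\eta\sqrt{q/\Lambda_q}+1$, $1\le\Lambda_q\le q$ and $Nh\le m$,
$$
\mathbb E\langle\bar x_j,v_j\rangle\le\tfrac32\big(9\sqrt\eta+5/\sqrt q+6m\sqrt\delta\big)\le\tfrac1{400},
$$
provided that $\eta$ and $c$ are small enough and $q_0$ is large enough.

*Step 5: conclusion.* By (3) and (4), on $\mathcal G$,
$$
\Psi(\widehat W)-\Psi(W_*)\ge\frac{\kappa^2s^2}{\theta B'}\sum_j\Big(\tfrac1{64}\|\bar x_j\|^2-\langle\bar x_j,v_j\rangle\Big).
$$
Outside $\mathcal G$, the left side is nonnegative and the sum is at most $2k$. Also $\mathbb E\|\bar x_j\|^2\ge\mathbb E\|p_j\|^2=1/3$. The expected excess is therefore at least
$$
\frac{\kappa^2s^2k}{\theta B'}\Big(\frac1{192}-\frac1{400}-16e^{-16}\Big)\gtrsim\frac{ks^2}{\theta B}.
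$$
Some fixed instance attains at least this average. ∎

## Appendix D: Proofs of Results in the Main Text

### D.1 Proof of Lemma 1

The function $f_i$ is convex and $2$-Lipschitz on the ball. It extends to such a function on $\mathbb R^d$ by infimal convolution with $2\|\cdot\|$.

The point $u=0$ is strictly feasible. Hence there are $v\in\partial f_i(w_i)$ and $\nu\ge0$ with $u=-P^{1/2}(v+\nu w_i)$, where $\nu=0$ unless $\|w_i\|=1$. Put $z_i=-(v+\nu w_i)$. Then $w_i=Pz_i$, so $(I+\nu P)z_i=-v$ and $\|z_i\|\le2$.

For $\|w\|\le1$ we have $\nu\langle w_i,w-w_i\rangle\le0$. Therefore
$$
f_i(w_i)-f_i(w)\le-\langle v,w-w_i\rangle\le\langle z_i,w-w_i\rangle .\qquad∎
$$

### D.2 Proof of Theorem 1

Given $Y_1,\dots,Y_{t-1}$, replacing one task changes only that task's vector in round $t$. For $\|z\|,\|z'\|\le2$, we have $\|zz^\top-z'z'^\top\|_F^2\le32$. By Property 1, the sequence $(Y_t)$ is zCDP with parameter $16T/\sigma^2=1/(2\tau^2)$. The view of the other tasks is a function of this sequence and their own losses.

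For the stated range of $\tau$, Property 1 gives $(\epsilon',\delta)$-privacy with $\epsilon'\le\epsilon^2/8+\epsilon/\sqrt2\le\epsilon$. ∎

### D.3 Proof of Theorem 2

The output $0$ has $\mathcal E\le1$, so assume that Algorithm 1 is run. By Lemma 1, clipping has no effect. Put
$$
E_t=t(S_t+\sigma\Xi_t),\qquad\Delta_t=\varphi_t(Y_t)-\varphi_t(Y_{t-1})-\langle E_t,P_t\rangle .
$$
Since $\operatorname{tr}\psi_t=\operatorname{tr}\psi_{t-1}+t\Omega$, we have $\varphi_t(Y_{t-1})\le\varphi_{t-1}(Y_{t-1})-t\Omega(P_t)$. Summing over $t$ and using $\varphi_0(0)=0$ gives
$$
\langle Y_T,P_*\rangle-\operatorname{tr}\psi_T(P_*)\le\varphi_T(Y_T)\le\sum_t\big(\langle E_t,P_t\rangle-t\Omega(P_t)+\Delta_t\big).
$$
The matrix $\Xi_t$ is independent of $P_t$. Taking expectations and using $\operatorname{tr}P_*\le r$ and $\|P_*\|_F^2\le r$, we obtain
$$
\sum_tt\,\mathbb E\big[\langle S_t,P_*-P_t\rangle+\Omega(P_t)-\Omega(P_*)\big]\le\frac{\beta r}2+\gamma r+\sum_t\mathbb E\Delta_t. \tag{5}
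$$
We bound $\Delta_t$ by Lemma 3. The choice of $T$ ensures that $\|S_t\|_F\le4m\le\sigma$.

*Active directions.* By Lemma 4, the expected dimension of $\Pi_t\mathbb S\Pi_t$ is $O(r^2)$ for LR and $O(r)$ for GS. In both cases it is $O(r\tau_*^2/\tau^2)$. Since $\Xi_t$ is independent of $(\Pi_t,S_t)$,
$$
\mathbb E\|\Pi_tE_t\Pi_t\|_F^2\lesssim t^2Tr\tau_*^2 .
$$
Also,
$$
\frac{t^2}{\beta_t}\le\frac{T^2}{\beta+\mu bT^2}\le\frac2{\tau_*+\mu b}.
$$
The first terms in Lemma 3 therefore sum to $O(\beta r)$ in expectation.

*Other directions.* By Property 3, $\mathbb E\|E_t\|^4\lesssim t^4\sigma^4D^2$. Moreover $\gamma_t\ge bt^2/2$. For LR, the second terms in Lemma 3 sum to $O(rT\sigma^2D/b)$ in expectation. For GS, they sum to $O(r\sigma^4D^2b^{-3}\sum_tt^{-2})=O(\gamma r)$.

Divide (5) by $m\alpha_T\ge rbT^2/2$. Lemma 2 and the convexity of $F$ give
$$
\mathbb E\mathcal E\lesssim\frac{(\tau_*/b)^2}{\tau_*/b+\mu}+\xi^4D^2+\mathbf 1_{\rm LR}\,\xi^2D. \tag{6}
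$$
For GS this is the claim. For LR the algorithm runs only when $d\xi^2<1$, so the middle term is at most the last. ∎

### D.4 Proofs of Theorem 3 and Corollary 1

Consider LR. Let $\theta\in[4\mu,1]$ satisfy $\theta B\ge2$. Take either $q=k$, or $q=d-k$ and $\theta=1$. Put $\bar s=\sqrt{q\Lambda_q}/\epsilon\ge1$ and $x=\bar s/B$. We claim that some instance has
$$
\mathbb E\mathcal E\gtrsim\min\{x,\theta\}^2/\theta. \tag{7}
$$
Since $k/m\asymp1/B$, it suffices to apply Lemma 5 or Lemma 6 with $s\gtrsim\min\{\bar s,\theta B\}$.

If $q<q_0$, then $\bar s\le q_0/\epsilon$, and we use Lemma 5 with $s=\lfloor\min\{1/\epsilon,\theta B/2\}\rfloor$.

If $q\ge q_0$, let $h_0,N_0$ be the upper limits on $h,N$ in Lemma 6, so that $h_0N_0\ge\eta^2\bar s$. Put
$$
s_0=\lfloor\min\{h_0N_0,\theta B/2\}\rfloor,\qquad h=\min\{h_0,s_0\},\qquad N=\lfloor s_0/h\rfloor .
$$
Then Lemma 6 applies with $s\ge s_0/2$. This proves (7).

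Now take $q=k$ and $\theta=\min\{1,4\mu+2x\}$. Then $\theta B\ge2$, and (7) gives $\mathbb E\mathcal E\gtrsim\min\{1,x^2/(x+\mu)\}$ with $x\asymp\sqrt r\,\xi_r$.

Next take $q=d-k\ge d/2$ and $\theta=1$. Then (7) gives $\mathbb E\mathcal E\gtrsim\min\{1,d\xi_d^2\}$. The larger of these two bounds proves the LR claim.

For GS, Lemma 5 gives (7) with $\bar s=1/\epsilon$. The choice $\theta=\min\{1,4\mu+2x\}$ then proves the claim.

Corollary 1 follows by comparing with Theorem 2. For GS, the condition $\xi\log(ed)\le1$ implies $\xi^4\log^2(ed)\le2\xi^2/(\xi+\mu)$. For LR with $\mu\asymp1$, the term $d\xi^2$ dominates because $r\le d$. ∎

### D.5 Proof of Theorem 4

If $\epsilon<1/m$, or if the relevant rate equals $1$, the output $0$ suffices. Otherwise the curator simulates Algorithm 1 with $\tau$ equal to a large constant multiple of the stated value, and with $D+\log m$ in place of $D$. The proofs of Lemma 4 and (6) remain valid for this larger $D$. The curator then proceeds as follows.

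1. Draw $t$ with probability $t/\alpha_T$ and set $U=U_{P_t}$.
2. If $\operatorname{rank}U>16r$ or $\|U\|_F^2>2r$, set $U=0$. For LR, replace $U$ by a $d\times\lfloor16r\rfloor$ matrix with the same $UU^\top$, which preserves $H(U)$.
3. Round every entry toward zero to a multiple of $m^{-2}/\sqrt{16rd}$. The result lies in a fixed finite set $\mathcal U$ of matrices of rank at most $16r$, which are diagonal for GS. We have $\log|\mathcal U|\lesssim rdJ$ for LR and $\log|\mathcal U|\lesssim rJ$ for GS.
4. With probability $m^{-2}$, replace the result by a uniform element of $\mathcal U$. Broadcast only the final matrix $\widehat U$.

The minimization defining $H(\widehat U)$ separates over tasks. Each task solves its own part and outputs $\hat w_i=\widehat Uv_i$.

*Privacy.* Step 4 is the folklore conversion from approximate to pure privacy (see [18]). By Theorem 1 and the choice of $\tau$, the result of Step 3 is $(\epsilon,\delta)$-private for $\delta=\epsilon a$, where $a=1/(m^2|\mathcal U|)$. If $p,p'$ are the probabilities of one of its outcomes on neighboring inputs, then
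$$
(1-m^{-2})p+a\le e^\epsilon(1-m^{-2})p'+(1+\epsilon)a\le e^\epsilon\big((1-m^{-2})p'+a\big).
$$
Thus $\widehat U$ is $(\epsilon,0)$-private, and the algorithm is $(\epsilon,0)$-MP-MTL.

*Utility.* Let $R$ denote the relevant rate. By Lemma 2 and (5), the right side of (6) also bounds $\mathbb EH(U)/m-F(W_*)$ after Step 1. With the larger $D$, this bound is $O(J^2R)$.

In Step 2, the rank test fails with probability at most $m^{-2}$ by Lemma 4, and $H(0)/m-F(W_*)\le1$. The norm test cannot increase $H$, because $\|U\|_F^2>2r$ implies $H(U)\ge H(0)-m+br=H(0)$.

Step 3 moves $U$ by at most $m^{-2}$ in Frobenius norm and does not increase $\|U\|_F$. Comparison with $v_i=0$ shows that the minimizers in $H(U)$ satisfy $\|v_i\|^2\le2$. After division by $1+\sqrt2m^{-2}$, they are feasible for the rounded matrix, and each model moves by at most $3m^{-2}$. Hence $H/m$ increases by at most $3m^{-2}$.

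If no replacement occurs in Step 4, we use $mF(\widehat W)\le H(\widehat U)$, which follows from Property 4. If a replacement occurs, then $\lambda g(\widehat W)\le\lambda\sqrt{16rm}=4m$, so $\mathcal E\le6$.

The total additional error is $O(m^{-2})$. This is $O(R)$, because $\xi\ge1/m$. ∎
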